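\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hh}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Stability and Minimax Rates\\ for the Abel Kernel Score of a Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A separating kernel encodes a closed set as the top level set of a
function, its score, and spectral support estimators work by estimating
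this function. We ask how much the score can change when the set barely
moves. For the Abel kernel on $\R^d$ we find the exact order of this
modulus of continuity, for every $d$ and every covering exponent $b$ of
the sets. We then find the minimax rate for learning the score when
balls of radius $r$ centered on the support have mass at least of order
$r^b$. For $b=d$ the rate is $\log n/n$ on the line and $1/\log n$ in
the plane, and from dimension three on no estimator is uniformly
consistent. The rates are sharp up to constants, except that a
logarithmic gap remains when $d\ge2$ and $b<1$. One of the tools is a
bound of independent interest: every weight of Abel kernel interpolation
is at most $2$ in absolute value, for any nodes in any dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about the function through which a kernel method sees a
set. Given a normalized reproducing kernel $K$ and a closed set $C$,
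De~Vito, Rosasco and Toigo \cite{DRT} consider
\[
F_C(x)=\scal{P_CK_x}{K_x},
\]
where $P_C$ projects onto the closed span of $\{K_y\mid y\in C\}$. We
call $F_C$ the \emph{score} of $C$. If $K$ separates $C$, the score
equals one exactly on $C$. Their algorithm estimates the score $F_\rho$
of the support $X_\rho$ of a distribution $\rho$, and then thresholds it.
The values outside the support rank new points as more or less anomalous.

The finite sample bound of \cite{DRT} needs a spectral condition at every
point of the ambient space, including the points where no data can fall.
Set estimation usually rests on a simpler hypothesis, a lower bound on
the mass of small balls, which makes the sample close to the support in
the Hausdorff distance. This suggests a question.
\begin{quote}
\emph{If a set is known with Hausdorff accuracy $h$, how accurately is
its score known? Can the score be learned whenever the set can?}
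\end{quote}
We answer it for the Abel kernel, which is the main example of a
completely separating kernel in \cite{DRT} and the one used in its
experiments.

The first part of the paper is deterministic. Section~\ref{sec:basic}
bounds the interpolation weights, and Section~\ref{sec:stab} computes the
modulus of continuity of $C\mapsto F_C$. The second part is statistical.
Section~\ref{sec:error} gives upper and lower rates, and
Section~\ref{sec:disc} relates them to the spectral condition. Three
technical lemmas are proved in the Appendix.

\subsection{Summary of main results}

Let $K(x,y)=e^{-|x-y|}$ on $\R^d$. Consider the compact sets that can be
covered by $Ar^{-b}$ balls of radius $r$ for all $r\le1$. Let $\omega(h)$
be the supremum of $\nor{F_C-F_{C'}}_\infty$ over pairs of such sets at
Hausdorff distance at most $h$. Consider also the distributions with
$\rho(B(y,r))\ge ar^b$ for $y\in X_\rho$ and $r\le1$, and let $R_n$ be
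the minimax risk for estimating $F_\rho$ in the uniform norm from $n$
samples. For $A$ large and $a$ small, Theorems~\ref{thm:modulus}
and~\ref{thm:rates} give the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & $\omega(h)$ & $R_n$\\
\hline
$d=1$ & $h$ & $(\log n/n)^{1/b}$\\
$d\ge2$, $b<1$ & $h^{1-b}$ & $n^{1-1/b}$, up to a power of $\log n$\\
$d=2$, $b\ge1$, or $d\ge3$, $b=1$ & $1/\log(1/h)$ & $1/\log n$\\
$d\ge3$, $b>1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
The upper rates are attained by the Tikhonov estimator of \cite{DRT}. In
every row the sample approximates the support at the rate
$(\log n/n)^{1/b}$. Thus, as soon as $d\ge2$, the score is harder to
learn than the set it describes.

The upper bounds rest on two inequalities. The first,
Theorem~\ref{thm:weights}, bounds each interpolation weight by $2$. It
implies that adding a point $y$ to any set $C$ changes the score by at
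most $8\dist(y,C)$ everywhere, whatever the dimension. The second,
Lemma~\ref{lem:trunc}, is a truncation inequality in the Sobolev space
$H^{3/2}(\R^2)$. It gives the bound $c/\log(1/h)$ for \emph{all} closed
subsets of the plane.

\subsection{State of the art}

To our knowledge, neither the modulus $\omega$ nor lower bounds for
estimating $F_\rho$ have been studied before. The closest work comes from
four areas.

\noindent{\bf Spectral support estimation.} Under its spectral condition,
Theorem~7 of \cite{DRT} gives a polynomial rate for the score. Later work
bounds the error of the estimated subspace in norms weighted by the
covariance operator \cite{RCR} and extends the family of algorithms
\cite{RDVO}. A property close to complete separation is studied in
kriging under the name no-empty-ball \cite{VB}. There $1-F_C$ is the
prediction variance.

\noindent{\bf Set estimation and lower bounds.} Our mass condition is the
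standardness assumption, and the Hausdorff rate $(\log n/n)^{1/b}$ is
well known \cite{CRC,CGLM}. For $d\ge2$ our lower bounds use two priors
with matching moments, a device we take from the estimation of support
sizes \cite{WY}.

\noindent{\bf Kernel interpolation.} On the line the absolute values of
the Abel weights sum to at most one \cite{SZH}. In several variables, the
bounds on the weights of Sobolev kernels in \cite{DS,HNW} depend on the
ratio between the fill distance and the separation of the nodes, and on
the dimension. Theorem~\ref{thm:weights} has no such dependence.

\noindent{\bf Potential theory.} In odd dimension $d\ge3$, predicting
L\'evy's Brownian motion across a surface requires normal derivatives as
well as values \cite{McK}. This classical phenomenon lies behind the last
row of the table, and spectral synthesis in Sobolev spaces
\cite[Chapters 9 and 10]{AH} gives its qualitative theory.
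Mayboroda and Maz'ya \cite{MM1,MM2} proved gradient bounds in arbitrary
domains for $(-\Delta)^{(d+1)/2}$ with $d$ odd. Testing a solution
against itself divided by the distance to a boundary point is their
idea. We apply it to the kernel rather than to the operator, which gives
a short proof for $(1-\Delta)^{(d+1)/2}$, for every $d$, with an absolute
constant. Lemma~\ref{lem:trunc} is modeled on the Stroock--Varopoulos
inequality for Dirichlet forms \cite{Var}. The norm of $H^{3/2}$ is not
such a form, and $3/2$ is the order at which $f\mapsto|f|$ ceases to act
on Sobolev spaces \cite{BM,MN}. Our crossing estimate is related to
Nguyen's level set bounds \cite{Ng}.

\section{Projections and Interpolation Weights}\label{sec:basic}

Throughout, $K(x,y)=e^{-|x-y|}$. Other widths reduce to this one by a
dilation. Sets denoted by $C$ are closed and non-empty, balls are closed,
$C^r=\{y\mid\dist(y,C)\le r\}$, and $d_H$ is the Euclidean Hausdorff
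distance. Uniform norms are taken over $\R^d$. The letter $c$ denotes
positive constants, which may change from line to line and may depend on
$d$ and on the parameters $a,A,b$ of the classes.

\subsection{The Residual of a Set}

The reproducing kernel Hilbert space $\hh$ of $K$ is
$H^{(d+1)/2}(\R^d)$, with
\begin{equation}\label{eq:norm}
\scal fg=c_d\int(1+|\xi|^2)^{(d+1)/2}\hat f(\xi)\overline{\hat g(\xi)}\,d\xi,
\end{equation}
see \cite[Section 3.1]{DRT}. The functions $K_y$ are linearly
independent. If $d=2m-1$ is odd, \eqref{eq:norm} is a positive
combination of the integrals $\int\nabla^kf\cdot\nabla^kg$ with $k\le m$.
It is then \emph{local}: $\scal fg=0$ if $f$ vanishes near the support
of $g$. Since $F_C(x)$ depends only on the distances within $C\cup\{x\}$,
we may always enlarge $d$ and make it odd.

The \emph{residual} of $C$ at $x$ is $G=G_{C,x}=K_x-P_CK_x$. It vanishes
on $C$, and
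\begin{equation}\label{eq:green}
\scal Gf=f(x)\qquad\text{for all $f\in\hh$ vanishing on $C$.}
\end{equation}
Comparison with the point of $C$ nearest to $x$ gives
\begin{equation}\label{eq:var}
\nor G^2=G(x)=1-F_C(x)\le1-e^{-2\dist(x,C)}\le2\dist(x,C).
\end{equation}
If $C\subset C'$, then $P_{C'}G=G_{C,x}-G_{C',x}$, so that
\begin{equation}\label{eq:gain}
F_{C'}(x)-F_C(x)=\nor{P_{C'}G}^2=\min\{\nor f^2\mid f=G\text{ on }C'\}.
\end{equation}
Finally, if $C_j$ increases to a dense subset of $C$, then
$P_{C_j}\to P_C$ strongly.

\subsection{A Bound for Arbitrary Nodes}

The next result is the basis of all our estimates for thin sets.

\begin{thm}\label{thm:weights}
Let $S\subset\R^d$ be finite, $x\in\R^d$, and
$P_SK_x=\sum_{y\in S}\alpha_yK_y$. Then $|\alpha_y|\le2$ for all
$y\in S$.
\end{thm}

\begin{proof}
If $x\in S$ the weights are $0$ or $1$. Assume $x\notin S$, and translate
so that the node under consideration is $0$. The kernel
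\[
\Lambda(z,z')=|z|+|z'|-|z-z'|
\]
is of positive type \cite[Chapter 3]{BCR}. Since
$2(|z||z'|+z\cdot z')=(|z|+|z'|)^2-|z-z'|^2$, we have the identity
\begin{equation}\label{eq:identity}
(|z|+|z'|)\,\Lambda(z,z')=|z||z'|+z\cdot z'+\tfrac12\Lambda(z,z')^2.
\end{equation}
Write $M\succeq M'$ if $M-M'$ is of positive type. Multiply
\eqref{eq:identity} pointwise by $1+\Lambda/2!+\Lambda^2/3!+\cdots$. By
Schur's product theorem all the resulting terms on the right are of
positive type, hence $(|z|+|z'|)(e^\Lambda-1)\succeq|z||z'|$. Put
\[
k(z,z')=e^{-|z-z'|}-e^{-|z|}e^{-|z'|}=e^{-|z|}e^{-|z'|}(e^{\Lambda(z,z')}-1).
\]
On $\R^d\setminus\{0\}$ we obtain
\begin{equation}\label{eq:positive}
\Big(\frac1{|z|}+\frac1{|z'|}\Big)k(z,z')\succeq e^{-|z|}e^{-|z'|}.
\end{equation}
Write $G=G_{S,x}=-\alpha_0K_0+\sum_zv_zK_z$, where $z$ runs over
$(S\setminus\{0\})\cup\{x\}$ and $v_x=1$. The condition $G(0)=0$ gives
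$\alpha_0=\sum_zv_ze^{-|z|}$, and therefore $G=\sum_zv_zk(\cdot,z)$.
Apply \eqref{eq:positive} to the coefficients $v_z$. As $G$ vanishes on
$S$,
\[
\alpha_0^2\le2\sum_z\frac{v_zG(z)}{|z|}=\frac{2G(x)}{|x|}\le4,
\]
where the last step is \eqref{eq:var}.
\end{proof}

\begin{cor}\label{cor:point}
For every $C$ and all $x,y\in\R^d$,
\[
|G_{C,x}(y)|\le4\dist(y,C),\qquad
0\le F_{C\cup\{y\}}(x)-F_C(x)\le8\dist(y,C).
\]
\end{cor}

\begin{proof}
By approximation we may take $C$ finite, and we may assume $y\notin C$.
One step of Gram--Schmidt orthogonalization gives
\[
P_{C\cup\{y\}}K_x=P_CK_x+\alpha\,G_{C,y},\qquad
\alpha=\frac{G_{C,x}(y)}{1-F_C(y)}.
\]
Here $\alpha$ is the weight of $y$, so $|\alpha|\le2$, and the score
increases by $\alpha^2(1-F_C(y))$. Both claims follow from
\eqref{eq:var}.
\end{proof}

The Cauchy--Schwarz inequality alone gives only
$|G_{C,x}(y)|\le\sqrt{2\dist(y,C)}$, which yields no decay for the change
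of the score.

\section{Stability with Respect to the Hausdorff Distance}\label{sec:stab}

We measure the size of a set by its covering numbers.

\begin{defn}
For $A,b>0$, let $\cC(A,b)$ be the family of non-empty compact subsets of
$\R^d$ that can be covered by at most $Ar^{-b}$ balls of radius $r$, for
all $0<r\le1$. Set
\[
\omega(h)=\sup\{\nor{F_C-F_{C'}}_\infty\mid C,C'\in\cC(A,b),\ d_H(C,C')\le h\}.
\]
\end{defn}

Suppose that a probability measure gives mass at least $ar^b$ to each
ball of radius $r\le1$ centered on its support $C$. A subset of $C$ with
mutual distances greater than $2r$ then has at most $1/(ar^b)$ points.
Taking a maximal one shows that
\begin{equation}\label{eq:masscover}
C\in\cC(2^b/a,\,b).
\end{equation}

\begin{thm}\label{thm:modulus}
Let $b>0$ and $A\ge64$. As $h\to0$,
\[
\omega(h)\asymp
\begin{cases}
h& d=1,\\
h^{1-b}& d\ge2,\ b<1,\\
1/\log(1/h)& d=2,\ b\ge1,\quad\text{or}\quad d\ge3,\ b=1,\\
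1& d\ge3,\ b>1.
\end{cases}
\]
The upper bounds hold for every $A$. In the second case their constant
does not depend on $d$.
\end{thm}

The proof occupies this section. If $d_H(C,C')\le h$, then
\[
F_{C'}-F_C\le F_{C\cup C'}-F_C\le F_{C^h}-F_C.
\]
By symmetry, for the upper bounds it suffices to estimate one of the last
two differences. The upper bound in the fourth case is trivial.

\subsection{Sets of Dimension at Most One}

For $b<1$ we can add the points one at a time.

\begin{prop}\label{prop:chain}
Let $C'\in\cC(A,b)$. There are sets $Y_j\subset C'$, $j\ge0$, with at
most $A2^{jb}$ points, such that for every $C$
\begin{equation}\label{eq:chain}
\nor{F_{C\cup C'}-F_C}_\infty\le8\sum_{j\ge0}\sum_{y\in Y_j}\min\{2^{2-j},\dist(y,C)\}.
\end{equation}
If $b<1$ and $C'\subset C^h$ with $h\le1$, this is at most $ch^{1-b}$,
with $c$ independent of $d$.
\end{prop}

\begin{proof}
Let $Y_j$ be a maximal subset of $C'$ with mutual distances greater than
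$2^{1-j}$. Add to $C$ the points of $Y_0$, then those of $Y_1$, and so
on. For $j\ge1$ each point of $Y_j$ is within $2^{2-j}$ of $Y_{j-1}$, and
no addition raises the score by more than $1$. Since $\bigcup Y_j$ is
dense in $C'$, Corollary~\ref{cor:point} gives \eqref{eq:chain}. Finally,
$\sum_j2^{jb}\min\{2^{2-j},h\}\le ch^{1-b}$ for $0<b<1$.
\end{proof}

For $b=1$ this series diverges. Instead we compare the neighborhoods of
$C$ at consecutive scales.

\begin{prop}\label{prop:critical}
If $C\in\cC(A,1)$ and $h\le1/2$, then
$\nor{F_{C^h}-F_C}_\infty\le c/\log(1/h)$.
\end{prop}

\begin{proof}
We may assume $d=2m-1$. Fix $x$, and write $G=G_{C,x}$, $G_r=G_{C^r,x}$
and $E(r)=F_{C^r}(x)-F_C(x)$. For $r\le1$ take a smooth function
$0\le\eta\le1$, equal to $1$ on $C^r$ and supported in the interior of
$C^{2r}$, with $|\nabla^k\eta|\le cr^{-k}$ for $k\le m$.

We first bound $\nor{\eta G}$. Take a maximal subset of $C$ with mutual
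distances greater than $2r$, and the balls $B$ of radius $4r$ around its
points. There are at most $A/r$ of them, they cover $C^{2r}$, and their
overlap is bounded in terms of $d$. On each of them $|G|\le16r$ by
Corollary~\ref{cor:point}. The Leibniz rule and the interpolation
inequality
\[
\nor{\nabla^kG}_{L^2(B)}\le c\big(r^{-k}\nor G_{L^2(B)}+r^{m-k}\nor{\nabla^mG}_{L^2(B)}\big)
\]
give
\[
\nor{\eta G}^2\le c\sum_B\Big(r^{-2m}\int_BG^2+\int_B|\nabla^mG|^2\Big)
\le c\,\frac Ar\,r^{d+2-2m}+c\nor G^2\le M^2,
\]
where $M\ge1$ depends only on $A$ and $d$.

Now $E(r)=\scal{P_{C^r}K_x}{G}$, and $G=\eta G$ on $C^r$. Moreover
$\scal{G_{2r}}{\eta G}=0$ by locality. Hence
\[
E(r)=\scal{K_x-G_r}{\eta G}=\eta(x)G(x)-\scal{G_r-G_{2r}}{\eta G}
\le4r+M\sqrt{E(2r)-E(r)},
\]
by \eqref{eq:var} and \eqref{eq:gain}. Put $e_j=E(2^{-j})$. For each
$j\ge1$, either $e_j\le8\cdot2^{-j}$ or $e_{j-1}\ge e_j+e_j^2/(4M^2)$.
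We claim that $e_j\le8M^2/(j+1)$, which proves the proposition. This is
true for $j=0$. If it fails at some $j\ge1$, the second alternative must
hold, and
\[
e_{j-1}>\frac{8M^2}{j+1}+\frac{16M^2}{(j+1)^2}\ge\frac{8M^2}j.
\]
So it fails at $j-1$ too, and the claim follows by induction.
\end{proof}

\subsection{Arbitrary Subsets of the Line and of the Plane}

In dimensions one and two no condition on the size of $C$ is needed. We
truncate the values of the residual instead of cutting it off in space.
In the plane this requires the following inequality, proved in
Appendix~\ref{app:trunc}.

\begin{lem}\label{lem:trunc}
Let $d=2$ and $0<\delta\le1/2$. There are smooth functions
$\phi,\psi:\R\to\R$ with $\phi(0)=0$, $\sup|\phi|\le c/\log(1/\delta)$
and $\psi(t)=t$ for $|t|\le\delta$, such that
\begin{equation}\label{eq:trunc}
\nor{\psi(f)}^2\le\scal f{\phi(f)}+\frac{c\,\nor f^3}{\log(1/\delta)}
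\qquad\forall f\in\hh.
\end{equation}
The constant $c$ is absolute.
\end{lem}

\begin{prop}\label{prop:plane}
For every $C$ and $h\le1/8$, the norm $\nor{F_{C^h}-F_C}_\infty$ is at
most $4h$ if $d=1$, and at most $c/\log(1/h)$ if $d=2$, with an absolute
constant $c$.
\end{prop}

\begin{proof}
Fix $x$, and let $G=G_{C,x}$ and $\delta=4h$. By
Corollary~\ref{cor:point}, $|G|\le\delta$ on $C^h$. If $d=2$, take
$\phi,\psi$ from Lemma~\ref{lem:trunc}. Then $\psi(G)=G$ on $C^h$ and
$\phi(G)=0$ on $C$. Equations \eqref{eq:gain}, \eqref{eq:trunc} and
\eqref{eq:green}, with $\nor G\le1$, give
\[
F_{C^h}(x)-F_C(x)\le\nor{\psi(G)}^2\le\phi(G(x))+\frac c{\log(1/\delta)}\le\frac c{\log(1/h)}.
\]
If $d=1$, then $\nor f^2=\frac12\int(f^2+f'^2)$. The function
$\psi(t)=\max\{-\delta,\min\{t,\delta\}\}$ satisfies
$\nor{\psi(G)}^2\le\scal G{\psi(G)}=\psi(G(x))\le\delta$.
\end{proof}

\subsection{Building Unstable Sets}

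All our examples for $d\ge2$ come from one construction. We start with a
flat finite set and place a second point just above some of its points.
We work in $\R^3$, identify $\R^2$ with $\R^2\times\{0\}$, and let
$\mathbf e=(0,0,1)$. For a finite set $Z$ put
\[
U(Z)=\max_{z\in Z}\sum_{z'\in Z\setminus\{z\}}\frac1{|z-z'|}.
\]

\begin{lem}\label{lem:pairs}
Let $Z\subset[0,1]^2$ have $N\ge2$ points, and let
$0<h\le\min\{1/2,1/U(Z)\}$. There are $x\in\{\mathbf e,-\mathbf e\}$ and
numbers $g_z\ge0$, with $\sum_{z\in Z}g_z\ge c_0Nh$, such that
$V(Y)=F_{Z\cup(Y+h\mathbf e)}(x)-F_Z(x)$ satisfies
\[
\frac13\sum_{z\in Y}g_z\le V(Y)\le c_1\sum_{z\in Y}g_z\qquad\forall Y\subset Z.
\]
The constants $c_0>0$ and $c_1\ge1$ are absolute.
\end{lem}

\begin{proof}
The functions $K_{\mathbf e}$ and $K_{-\mathbf e}$ agree on $Z$, so
$G_{Z,\mathbf e}-G_{Z,-\mathbf e}=K_{\mathbf e}-K_{-\mathbf e}$. At
$z+h\mathbf e$ this difference equals
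\[
e^{-\sqrt{|z|^2+(1-h)^2}}-e^{-\sqrt{|z|^2+(1+h)^2}}\ge ch.
\]
Hence, for one of the two choices of $x$, the residual $G=G_{Z,x}$ and
the numbers $g_z=G(z+h\mathbf e)^2/h$ satisfy $\sum g_z\ge c_0Nh$.

For the upper bound, fix a smooth $\chi$ supported in $B(0,1/3)$ with
$\chi(0)=1$, and let $\chi_z(y)=\chi((y-z-h\mathbf e)/h)$. The points of
$Z$ are at least $1/U(Z)\ge h$ apart. So the $\chi_z$ have disjoint
supports and are orthogonal by locality. They vanish on $Z$, and
$\nor{\chi_z}^2\le c_1/h$ because $\hh=H^2(\R^3)$. Now use
$f=\sum_{z\in Y}G(z+h\mathbf e)\chi_z$ in \eqref{eq:gain}.

For the lower bound, let $D_z=K_{z+h\mathbf e}-K_z$. With $t=|z-z'|$,
\[
0\le\scal{D_z}{D_{z'}}=2\big(e^{-t}-e^{-\sqrt{t^2+h^2}}\big)\le\min\{2h,\,h^2/t\}.
\]
The rows of this Gram matrix have sum at most $2h+h^2U(Z)\le3h$. Thus
$v=\sum_{z\in Y}G(z+h\mathbf e)D_z$ satisfies
$\nor v^2\le3h^2\sum_Yg_z$, while $\scal Gv=h\sum_Yg_z$. Since $v$ lies
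in the range of $P_{Z\cup(Y+h\mathbf e)}$, equation \eqref{eq:gain} gives
$\scal Gv^2\le V(Y)\nor v^2$, and the claim follows.
\end{proof}

If $Z\subset[0,1]\times\{0\}$, all the points in the lemma lie in one
plane, and its conclusion applies to $d=2$ as well. We shall use the
finite Cantor sets described next; see Appendix~\ref{app:cantor}.

\begin{lem}\label{lem:cantor}
Let $0<\beta\le2$ and $k\ge1$. Put $N=2^k$ if $\beta\le1$, and $N=4^k$
otherwise. There is a set $Z\subset[0,1]^2$ of $N$ points, contained in
$[0,1]\times\{0\}$ if $\beta\le1$, such that
\begin{enumerate}[i)]
\item its points are at least $N^{-1/\beta}$ apart;
\item for $z\in Z$ and $r\le1$, the ball $B(z,r)$ contains at least
$Nr^\beta/8$ of them;
\item $U(Z)\le u(N)$, where $u(N)$ is $c_\beta N^{1/\beta}$ if $\beta<1$,
$c_\beta N\log N$ if $\beta=1$, and $c_\beta N$ if $\beta>1$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
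The upper bounds are Propositions~\ref{prop:chain}, \ref{prop:critical}
and~\ref{prop:plane}. For $d=1$ the sets $\{0\}$ and $\{h\}$ give
$\omega(h)\ge1-e^{-2h}$. In the second, third and fourth case choose,
respectively,
\begin{equation}\label{eq:beta}
\beta=b,\qquad\beta=1,\qquad\beta=\min\{b,2\},
\end{equation}
so that $\beta\le b$. Take the largest $N$ in Lemma~\ref{lem:cantor} with
$u(N)\le1/h$. Then $u(N)\asymp1/h$. By \eqref{eq:masscover},
$Z\in\cC(32,\beta)$, so both $Z$ and $Z\cup(Z+h\mathbf e)$ belong to
$\cC(64,b)$. Lemma~\ref{lem:pairs} gives $\omega(h)\ge c_0Nh/3$, and $Nh$
is of order $h^{1-b}$, $1/\log(1/h)$ and $1$, respectively.
\end{proof}

\section{Error Analysis: Upper and Lower Rates}\label{sec:error}

Let $x_1,\dots,x_n$ be i.i.d.\ with law $\rho$. We write $X_\rho$ for the
support, $F_\rho=F_{X_\rho}$ and $S_n=\{x_1,\dots,x_n\}$. Our only
hypothesis is the following.

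\begin{assm}\label{assm}
The measure $\rho$ belongs to the class $\cP(a,b)$ of probability
measures on $\R^d$ such that $\rho(B(y,r))\ge ar^b$ for all $y\in X_\rho$
and $0<r\le1$.
\end{assm}

The Tikhonov estimator of \cite{DRT} is
\[
F_n(x)=\mathbf K_x^\top(\mathbf K_n+n\la_n)^{-1}\mathbf K_x,
\qquad(\mathbf K_n)_{ij}=K(x_i,x_j),\quad(\mathbf K_x)_i=K(x_i,x).
\]
We compare its risk with
$R_n=\inf_{\hat F}\sup_{\rho\in\cP(a,b)}\E\nor{\hat F-F_\rho}_\infty$,
where $\hat F$ runs over all estimators based on $n$ samples.

\begin{thm}\label{thm:rates}
In the four cases of Theorem~\ref{thm:modulus} let, respectively,
\[
r_n=(\log n/n)^{1/b},\qquad r_n=n^{1-1/b},\qquad r_n=1/\log n,\qquad r_n=1.
\]
The following facts hold for all large $n$.
\begin{enumerate}[i)]
\item If $0<\la_n\le n^{-2-1/b}$, then
$\sup_{\rho\in\cP(a,b)}\E\nor{F_n-F_\rho}_\infty\le cr_n$. In the second
case $c$ does not depend on $d$. In the third case it is enough that
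$0<\la_n\le n^{-\kappa}$ for some $\kappa>0$, on which $c$ then depends.
\item If $a\le2^{-b-6}$, then $R_n\ge cr_n$ in the first, third and
fourth case, and $R_n\ge cr_n(\log n)^{-2/b}$ in the second.
\end{enumerate}
\end{thm}

A choice such as $\la_n=n^{-\log n}$ gives item i) without knowledge of
$a$ or $b$. We prove the two items in turn.

\subsection{Finite Sample Bounds}

Theorem~\ref{thm:weights} lets us compare regularization with
subsampling.

\begin{prop}\label{prop:subsample}
For every $\rho$ and all $1\le m\le n$,
\[
\E\nor{F_n-F_\rho}_\infty\le\E\nor{F_{S_m}-F_\rho}_\infty+4\la_nm^2.
\]
\end{prop}

\begin{proof}
Completing the square gives
\[
1-F_n(x)=\min_{v\in\R^n}\Big\{\Big\|K_x-\sum_iv_iK_{x_i}\Big\|^2+n\la_n|v|^2\Big\}.
\]
In particular $F_n\le F_{S_n}\le F_\rho$ almost surely. For a set $I$ of
$m$ indices, let $\alpha^I\in\R^n$ contain the interpolation weights at
$x$ of $S_I=\{x_i\mid i\in I\}$, with zeros outside $I$. If a point is
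repeated, give its weight to one of its indices in $I$. Let $v$ be the
average of $\alpha^I$ over all $I$. Each index belongs to a fraction
$m/n$ of these sets, so $|v_i|\le2m/n$. By convexity,
\[
F_\rho(x)-F_n(x)\le\binom nm^{-1}\sum_I\big(F_\rho(x)-F_{S_I}(x)\big)+4\la_nm^2.
\]
Take the supremum over $x$, and then the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}, item i)]
By Proposition~\ref{prop:subsample} with $m=n$, it suffices to show that
$\E\nor{F_{S_n}-F_\rho}_\infty\le cr_n$. The last claim of the item then
follows by taking $m=\lfloor n^{\min\{1,\kappa/3\}}\rfloor$. Recall that
$X_\rho\in\cC(2^b/a,b)$.

Let $b<1$. For $y\in X_\rho$,
\[
\E\min\{1,\dist(y,S_n)\}\le\int_0^1e^{-anr^b}dr\le cn^{-1/b}.
\]
Inequality \eqref{eq:chain} with $C=S_n$ and $C'=X_\rho$ therefore gives,
for all $n\ge1$,
\begin{equation}\label{eq:thin}
\E\nor{F_{S_n}-F_\rho}_\infty\le c\sum_{j\ge0}2^{jb}\min\{2^{-j},n^{-1/b}\}\le cn^{1-1/b},
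\end{equation}
with $c$ independent of $d$. This settles the second case.

For the first and third case, take a maximal subset of $X_\rho$ with
mutual distances greater than $2r$. If each ball of radius $r$ around its
points meets the sample, then $d_H(S_n,X_\rho)\le3r$. This fails with
probability at most $(ar^b)^{-1}e^{-anr^b}$. Choose
$ar^b=(2+1/b)\log n/n$. The risk is then at most $\omega(3r)+n^{-1/b}$,
where $\omega$ refers to $\cC(2^b/a,b)$, and Theorem~\ref{thm:modulus}
applies. The fourth case is trivial.
\end{proof}

\subsection{Minimax Lower Bounds}

Lemma~\ref{lem:pairs} shows that the score essentially counts the shifted
points, however small their mass. A sample, on the other hand, reveals
only a few moments of these masses. The next lemma, proved in
Appendix~\ref{app:moments}, makes use of this difference.

\begin{lem}\label{lem:moments}
Let $0<\eps<1/2$, let $L\ge1$ be an integer, and put $p_*=\eps/(4L^2)$.
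There are probability measures $\pi_0,\pi_1$ on $\{0\}\cup[p_*,1/2]$,
with equal moments up to order $L$, such that $\pi_0(\{0\})\ge1-\eps$ and
$\pi_1(\{0\})=0$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:rates}, item ii)]
We begin with a criterion for membership in $\cP(a,b)$. Let $Z$ be as in
Lemma~\ref{lem:cantor} with $\beta\le b$, and let $Nh^b\le1$. Suppose
that $\rho$ is carried by $Z$ and a translate of $Z$ by a vector of
length $h$. Suppose also that each point of $Z$ has mass at least
$1/(2N)$, and that each shifted point has mass zero or at least $h^b/2$.
A ball of radius $r<2h$ centered on the support then has mass at least
$h^b/2\ge2^{-b-1}r^b$. If $2h\le r\le1$, it contains $B(z,r/2)$ for some
$z\in Z$, and so has mass at least $(r/2)^\beta/16\ge r^b/64$. Hence
$\rho\in\cP(a,b)$.

\smallskip
\noindent\emph{The cases with $d\ge2$.} Choose $\beta$ as in
\eqref{eq:beta}, and $\eps=1/(6c_1)$ in Lemma~\ref{lem:moments}. Choose
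the other parameters as follows:
\[
\begin{array}{llll}
b<1:& n\le N\le2n,& L=\lceil\log n\rceil,& h=(p_*/N)^{1/b};\\[2pt]
b\ge1:& 2n^2\le N\le8n^2,& L=1,& h=1/u(N).
\end{array}
\]
For large $n$ we have $h\le\min\{1/2,1/u(N)\}$ and $Nh^b\le p_*$. Indeed,
$p_*\to0$ in the first line, while in the second $p_*$ is constant and
$Nh^b\to0$. Let $x$ and $V$ be given by Lemma~\ref{lem:pairs}. For
$i=0,1$ define a prior by drawing $(p_z)_{z\in Z}$ independently from
$\pi_i$ and setting
\[
\rho=\frac1N\sum_{z\in Z}\big((1-p_z)\delta_z+p_z\delta_{z+h\mathbf e}\big)\in\cP(a,b).
\]
Then $F_\rho(x)-F_Z(x)=V(Y)$, where $Y=\{z\mid p_z>0\}$. Under prior $1$
this equals $V(Z)$. Under prior $0$ it lies in $[0,V(Z)]$ and has mean at
most $c_1\eps\sum_zg_z\le V(Z)/2$.

An observation can be generated by choosing a site $z$ uniformly and
shifting it with probability $p_z$. Given the sites, each pattern of
shifts has probability $\prod_z\int p^{j_z}(1-p)^{n_z-j_z}d\pi_i(p)$,
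where $n_z$ counts the visits to $z$ and $j_z$ the shifts among them. If
all $n_z\le L$, this does not depend on $i$. The total variation distance
between the two laws of the sample is therefore at most
\[
\mathbb P\big(\max_zn_z>L\big)\le N\binom n{L+1}N^{-L-1}\le\frac{n^{L+1}}{N^L(L+1)!}\le\frac14
\]
for large $n$. Given an estimator $\hat F$, let $\hat V$ be
$\hat F(x)-F_Z(x)$ clipped to $[0,V(Z)]$. Clipping does not increase the
error at $x$, so the two Bayes risks add up to at least
\[
\big(V(Z)-\E_1\hat V\big)+\big(\E_0\hat V-V(Z)/2\big)\ge V(Z)/4.
\]
Thus $R_n\ge V(Z)/8\ge cNh$. In the three cases $Nh$ is of order
$n^{1-1/b}(\log n)^{-2/b}$, $1/\log n$ and $1$.

\smallskip
\noindent\emph{The case $d=1$.} Let $\beta=\min\{b,1\}$ and regard $Z$ as
a subset of $[0,1]$. Put $h=N^{-1/\beta}/2$ and $w=h^b/2$, and take the
smallest $N=2^k$ with $w\le\beta\log n/(4bn)$. Then $h\asymp r_n$,
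$N\asymp(n/\log n)^{\beta/b}$ and $(1-w)^n\ge n^{-\beta/(2b)}$. Let
\[
\rho_*=\sum_{z\in Z}\big((1/N-w)\delta_z+w\delta_{z+h}\big),
\]
and let $\rho_z$ be $\rho_*$ conditioned to avoid $z+h$. All these
measures are in $\cP(a,b)$. The tent function of height $1$ on $[z,z+2h]$
vanishes on the support of $\rho_z$ and has squared norm at most $c/h$.
By \eqref{eq:green} and \eqref{eq:var}, there is an absolute $c_2>0$ with
\[
\nor{F_{\rho_*}-F_{\rho_z}}_\infty\ge1-F_{\rho_z}(z+h)\ge c_2h.
\]
The density of $N^{-1}\sum_z\rho_z^{\otimes n}$ with respect to
$\rho_*^{\otimes n}$ is the number of shifted points missed by the
sample, divided by $N(1-w)^n$. Since $(1-2w)^n\le(1-w)^{2n}$, its
variance is at most $1/(N(1-w)^n)$, which tends to zero. So the event
$\nor{\hat F-F_{\rho_*}}_\infty<c_2h/2$ has the same probability, up to
$o(1)$, under $\rho_*^{\otimes n}$ and under the mixture. On this event
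the error for every $\rho_z$ exceeds $c_2h/2$, and off it the error for
$\rho_*$ is at least $c_2h/2$. Hence $R_n\ge c_2h/8$ for large $n$.
\end{proof}

\section{Some Perspectives}\label{sec:disc}

\subsection{Connection to the Spectral Condition}

Let $T=\int K_y\otimes K_y\,d\rho(y)$. Assumption~3.b of \cite{DRT}
requires that, for some $0<s\le1$,
\begin{equation}\label{eq:source}
\sup_{x}\nor{T^{-s/2}P_{X_\rho}K_x}^2<\infty,
\end{equation}
and its geometric meaning is left open there. Our results tell when it
follows uniformly from a lower bound on the mass of balls.

\begin{cor}
If $b<1$ and $0<s<(1-b)/(1+b)$, the supremum in \eqref{eq:source} is
bounded on $\cP(a,b)$ by a constant depending only on $a,b,s$. If
$b\ge1$, $d\ge2$ and $a\le2^{-b-6}$, it is unbounded on $\cP(a,b)$ for
every $0<s\le1$.
\end{cor}

\begin{proof}
Let $b<1$ and keep $\la_n=\la\le1$ fixed. By the law of large numbers for
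the operators $K_{x_i}\otimes K_{x_i}$, $F_n(x)$ converges almost surely
to $\scal{T(T+\la)^{-1}K_x}{K_x}$. Let $\mu_x$ be the spectral measure of
$T$ at $P_{X_\rho}K_x$. It is carried by $(0,1]$, by
\cite[Theorem 2]{DRT}. Proposition~\ref{prop:subsample} and
\eqref{eq:thin}, with $m=\lceil\la^{-b/(1+b)}\rceil$ and $n\to\infty$,
give
\[
\frac12\mu_x((0,\la])\le\int\frac\la{\sigma+\la}\,d\mu_x(\sigma)\le c\la^{(1-b)/(1+b)}.
\]
Summing over dyadic intervals bounds $\int\sigma^{-s}d\mu_x(\sigma)$,
which is the first claim. For the second, a uniform bound in
\eqref{eq:source} would give a uniform polynomial rate by
\cite[Theorem 7]{DRT}, contradicting Theorem~\ref{thm:rates}.
\end{proof}

\subsection{Scope of the Results}

Our lower bounds concern the values of the score. They do not affect the
consistency of the thresholded set proved in \cite{DRT}. For $d\ge2$ and
$b<1$, the modulus $\omega$ is determined up to constants, but we have
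not determined the logarithmic factor in $R_n$. We also do not know the
best constant in Theorem~\ref{thm:weights}, or whether
Proposition~\ref{prop:critical} holds with a constant independent of $d$.

\appendix

\section{Auxiliary Proofs}

\subsection{A Truncation Inequality}\label{app:trunc}

We first estimate how often a function jumps across an interval of values.

\begin{lem}\label{lem:cross}
Let $f\in C^1_c(\R)$, $t<t'$ and $h>0$. The set of $x$ for which one of
$f(x),f(x+h)$ is less than $t$ and the other is greater than $t'$ has
measure at most
\[
\int_{\{t<f<t'\}}\Big(\frac{h|f'(x)|}{t'-t}-1\Big)_+dx.
\]
\end{lem}

\begin{proof}
For such an $x$, the interval $[x,x+h]$ contains a component $J$ of
$\{t<f<t'\}$ at whose endpoints $f$ takes both values $t$ and $t'$. For a
given such $J$, the set of $x$ with $J\subset[x,x+h]$ has measure
$(h-|J|)_+$. Since $\int_J|f'|\ge t'-t$, this is at most
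$\int_J(h|f'|/(t'-t)-1)_+$. Sum over $J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Put $\eps=1/\log(1/\delta)$.

\smallskip
\noindent\emph{Choice of $\psi$ and $\phi$.} Fix a smooth $\chi$, equal
to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function
$y\mapsto\chi(\log|y|/\log\delta)$ has squared $H^1(\R^2)$ norm at most
$c\eps$. Its trace $\zeta\in C_c^\infty(\R)$ on a line through the origin
equals $1$ on $[-\delta,\delta]$, and
$\nor\zeta_{H^{1/2}(\R)}^2\le c\eps$. Define
\[
\Gamma(\tau)=\int_0^\infty\!\!\int_0^1
\big(\zeta(\tau-\theta\ell)-\zeta(\tau+(1-\theta)\ell)\big)^2d\theta\,\frac{d\ell}{\ell^2}.
\]
The squared difference and each of its $\tau$-derivatives are
$O(\min\{1,\ell^2\})$, so $\Gamma$ is smooth with bounded derivatives.
Moreover
\[
\nor\Gamma_{L^1}=\int_0^\infty\nor{\zeta(\cdot+\ell)-\zeta}_{L^2}^2\,\frac{d\ell}{\ell^2}\le c\eps.
\]
Let $|D|$ be the Fourier multiplier $|\xi|$ on $\R$, so that $e^{-y|D|}$
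is convolution with the Poisson kernel. Put
$q=\frac2\pi\int_0^1e^{-y|D|}\Gamma\,dy$. This function is non-negative
and smooth with bounded derivatives, $\nor q_{L^1}\le c\eps$, and
\begin{equation}\label{eq:q}
\frac\pi2|D|q-\Gamma=-e^{-|D|}\Gamma\ge-\frac1\pi\nor\Gamma_{L^1}\ge-c\eps.
\end{equation}
Define $\psi'=\zeta$ and $\phi'=\zeta^2+q$, with $\psi(0)=\phi(0)=0$.
Then $\psi(t)=t$ for $|t|\le\delta$, and $\sup|\phi|\le c\eps$. Consider
the symmetric function
\[
W(u,v)=(v-u)(\phi(v)-\phi(u))-(\psi(v)-\psi(u))^2.
\]
Writing both terms as double integrals gives, for $u<v$,
\begin{equation}\label{eq:W}
W(u,v)=\iint_{u<t<t'<v}k(t,t')\,dt\,dt',\qquad
k(t,t')=(\zeta(t)-\zeta(t'))^2+q(t)+q(t')\ge0.
\end{equation}

\smallskip
\noindent\emph{An inequality on the line.} For $f,g\in C_c^\infty(\R)$
let
\[
\mathcal E(f,g)=\int_0^\infty\!\!\int_\R
\Big[h^2f'(x)g'(x)-(f(x+h)-f(x))(g(x+h)-g(x))\Big]dx\,\frac{dh}{h^4}.
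\]
By Plancherel's theorem, this form has symbol
$\int_0^\infty(h^2\xi^2-2+2\cos h\xi)h^{-4}dh=c|\xi|^3$. We have
\begin{equation}\label{eq:diff}
\mathcal E(f,\phi(f))-\mathcal E(\psi(f),\psi(f))
=\int_0^\infty\!\!\int_\R\Big[h^2f'^2q(f)-W(f(x),f(x+h))\Big]dx\,\frac{dh}{h^4}.
\end{equation}
Let
$\bar k(\tau,\ell)=\int_0^1k(\tau-\theta\ell,\tau+(1-\theta)\ell)\,d\theta$.
Insert \eqref{eq:W}, apply Lemma~\ref{lem:cross} to each pair $t<t'$, and
substitute $t=f(x)-\theta\ell$, $t'=t+\ell$, with Jacobian $\ell$. Since
$k\ge0$, this gives
\[
\int_\R W(f(x),f(x+h))\,dx\le\int_\R\int_0^\infty\bar k(f(x),\ell)\,(h|f'(x)|-\ell)_+\,d\ell\,dx.
\]
As $\bar k(\tau,0)=2q(\tau)$, we also have
$h^2f'^2q(f)=\int_0^\infty\bar k(f,0)(h|f'|-\ell)_+d\ell$. Furthermore,
\[
\int_0^\infty(h|f'|-\ell)_+\frac{dh}{h^4}=\frac{|f'|^3}{6\ell^2}.
\]
It follows that \eqref{eq:diff} is at least $\frac16\int|f'|^3B(f)\,dx$,
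where
\[
B(\tau)=\int_0^\infty\big(\bar k(\tau,0)-\bar k(\tau,\ell)\big)\frac{d\ell}{\ell^2}.
\]
Fubini's theorem applies because
$\bar k(\tau,0)-\bar k(\tau,\ell)=O(\min\{1,\ell^2\})$ uniformly in
$\tau$. Indeed, the part of $\bar k$ containing $q$ is the symmetric
integral $\ell^{-1}\int_{-\ell}^\ell q(\tau+u)\,du$. This part
contributes to $B$ the term
\[
\frac12\int_0^\infty\big(2q(\tau)-q(\tau+u)-q(\tau-u)\big)\frac{du}{u^2}=\frac\pi2|D|q(\tau),
\]
and the part containing $\zeta$ contributes $-\Gamma(\tau)$. By
\eqref{eq:q},
\begin{equation}\label{eq:line}
\mathcal E(\psi(f),\psi(f))\le\mathcal E(f,\phi(f))+c\eps\int_\R|f'|^3.
\end{equation}

\smallskip
\noindent\emph{Passing to the plane.} Let $f\in C_c^\infty(\R^2)$, and
split the symbol in \eqref{eq:norm} as
\[
(1+|\xi|^2)^{3/2}=|\xi|^3+\frac32\int_0^1(t+|\xi|^2)^{1/2}dt.
\]
Integrating $\mathcal E$ over all lines parallel to a unit vector $v$
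gives the form with symbol $c|\xi\cdot v|^3$, and averaging over $v$
gives $c|\xi|^3$. By \eqref{eq:line}, the first part of the scalar
product satisfies \eqref{eq:trunc} with error
$c\eps\nor{\nabla f}_{L^3}^3$. This is at most $c\eps\nor f^3$, because
$H^{1/2}(\R^2)\subset L^3(\R^2)$. For the second part, the formula
\[
(t+|\xi|^2)^{1/2}=c\int_0^\infty\Big[(1-e^{-ut})+e^{-ut}\big(1-e^{-u|\xi|^2}\big)\Big]\frac{du}{u^{3/2}}
\]
shows that it is a positive mixture of the forms $\int fg$ and
$\int(f(\cdot+y)-f)(g(\cdot+y)-g)$, $y\in\R^2$. Each of these satisfies
\eqref{eq:trunc} with no error, since $W\ge0$.

Finally, composition with a smooth function vanishing at $0$ maps bounded
subsets of $H^{3/2}(\R^2)$ to bounded subsets \cite[Section 5.3]{RS}. If
$f_j\in C_c^\infty$ tends to $f$ in $\hh$, then $\phi(f_j)$ and
$\psi(f_j)$ are bounded and converge pointwise, hence weakly, to
$\phi(f)$ and $\psi(f)$. So \eqref{eq:trunc} extends to all of $\hh$.
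\end{proof}

\subsection{Finite Cantor Sets}\label{app:cantor}

\begin{proof}[Proof of Lemma~\ref{lem:cantor}]
Let $p=1$ if $\beta\le1$ and $p=2$ otherwise. Put
$\gamma=2^{-p/\beta}\le1/2$ and
\[
D_k=\Big\{(1-\gamma)\sum_{j=0}^{k-1}\eps_j\gamma^j\ \Big|\ \eps_j\in\{0,1\}\Big\},\qquad Z=D_k^{\,p}.
\]
Two points of $D_k$ whose digits first differ at place $j$ are at least
$(1-2\gamma)\gamma^j+\gamma^k$ apart. Since $\gamma^k=N^{-1/\beta}$, this
gives item i).

For $j\le k$ we have $D_k=D_j+\gamma^jD_{k-j}$. So $Z$ splits into
clusters of $N\gamma^{j\beta}$ points, of diameter at most
$\sqrt2\gamma^j$, indexed by a $\gamma^j$-separated set. For item ii),
take the least $j$ with $\sqrt2\gamma^j\le r$. Then
$\gamma^{j\beta}\ge r^\beta/8$. If $j\le k$ the ball contains the cluster
of $z$, and if $j>k$ the point $z$ alone suffices.

A ball of radius $\sqrt2\gamma^j$ meets a bounded number of clusters of
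level $j$. Grouping the points $z'$ by their distance from $z$ therefore
gives $U(Z)\le c_\beta N\sum_{j=0}^k\gamma^{j(\beta-1)}$, which implies
item iii).
\end{proof}

\subsection{Matching Moments}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $Q$ be a polynomial of degree at most $L$, and
$M=\max_{[0,1/2]}|Q|$. Markov's inequality gives $|Q'|\le4L^2M$ on
$[0,1/2]$. Hence $M\le\max_{[p_*,1/2]}|Q|+\eps M$, and
\[
|Q(0)|\le(1-\eps)^{-1}\max_{[p_*,1/2]}|Q|.
\]
By the Hahn--Banach theorem, there is a signed measure $\mu=\mu^+-\mu^-$
on $[p_*,1/2]$, of total variation at most $(1-\eps)^{-1}$, with
$\int Q\,d\mu=Q(0)$ for all such $Q$. The positive measures
$\delta_0+\mu^-$ and $\mu^+$ have equal moments up to order $L$, and
their common mass is at most $(1-\eps)^{-1}$. Normalizing them gives
$\pi_0$ and $\pi_1$.
\end{proof}

\end{document}
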